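\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\Opt}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Stationary Equilibria of Dynamic Games with Many Players:\\
A Short Proof of Existence and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

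\begin{abstract}
We give a short proof of the main result of Adlakha, Johari, and Weintraub on stationary equilibrium (SE) in anonymous discounted stochastic games, under their hypotheses. States lie in an integer lattice and move by bounded increments, the action set is compact, payoffs grow polynomially, and the primitives are continuous. The result has two parts. First, an SE exists and every SE is light-tailed, provided that one of three convexity conditions holds and that the state space is either finite or equal to $\Z_+^d$ with monotonicity and decreasing returns conditions. Second, every light-tailed SE is asymptotically a Markov equilibrium of the finite games. We derive the first part from a single drift inequality, with no recurrence theory of Markov chains, and the second from a telescoping identity, with no auxiliary players. Under the same hypotheses, the proof also gives exponential tails and covers history-dependent deviations.
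\end{abstract}

\section{Introduction}

In a stochastic game with many players, a Markov strategy must respond to the states of all opponents. A \emph{stationary equilibrium} (SE) is a much smaller object: each player optimizes against a fixed distribution of states, and the resulting behavior reproduces that distribution. Two questions arise when the state space is unbounded. Does an SE exist? Is its strategy nearly optimal in a large finite game?

\citet{AJW}, hereafter AJW, answer both questions with conditions on the primitives. Their main result consists of the existence corollary that ends their Section 5 and the approximation theorem of their Section 6.\footnote{We follow the arXiv version dated November 2011.} Its proof rests on fifteen lemmas. We prove both parts, with no added hypothesis, from five short ones. Throughout, we make AJW's assumptions of compact actions, bounded increments, polynomial growth, and continuity (Assumption~\ref{as:cont}).

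\begin{enumerate}
\item \emph{Existence of SE.} Suppose that players randomize over finitely many actions, or that one of AJW's two concavity conditions holds. Suppose also that the state space is finite, or is $\Z_+^d$ and satisfies their monotonicity and decreasing returns conditions. Then an SE exists, and all SE obey a common exponential moment bound (Theorem~\ref{th:exist}). AJW obtain bounds on all polynomial moments.

\item \emph{Approximation.} In every light-tailed SE, the largest gain from a unilateral deviation in the $m$-player game tends to zero, whenever the initial population states converge to the equilibrium distribution in the relevant weighted norm (Theorem~\ref{th:ame}). Deviations may be randomized and may depend on the whole history. AJW's almost sure statement follows from the strong law of large numbers at time zero.
\end{enumerate}

Beyond elementary analysis and probability, the only result we import is the Kakutani--Fan--Glicksberg theorem. Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:preview} explains the simplifications. Sections~\ref{sec:exist} and~\ref{sec:approx} state the results, and Section~\ref{sec:concl} concludes. The appendices give the proofs.

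\section{Related Work}\label{sec:related}

SE goes back to \citet{JR} and \citet{Hop}. The asymptotic Markov equilibrium property and the role of light tails come from \citet{WBV08,WBV11}. The model, hypotheses, and theorem treated here are those of AJW. We also keep three of their ideas: the quantile coupling of transitions, the observation that players at large states are nearly myopic, and the induction over time for the population state. The uniqueness argument under Assumption~\ref{as:uic} is due to \citet{DS}.

Our fixed point map advances the population by one period. This device appears in \citet{JR}. \citet{LW} use it for SE on compact state spaces with a unique optimal strategy. \citet{SBR} use it on noncompact spaces, together with moment bounds that may grow in time, to obtain nonstationary equilibria. For a stationary equilibrium on an unbounded space one needs a moment bound that optimal play preserves, and Lemmas~\ref{lem:myopic} and~\ref{lem:drift} supply it.

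Later approximation theorems have different scope. \citet{SBR} and \citet{Yang} consider deviations that do not observe the opponents, and they average over initial states. \citet{Saldi} allows deviations that observe all states, in a compact model with Lipschitz and strong convexity conditions and linear dependence on the population. The proof presented by \citet{GL} assumes that transitions do not depend on the population. We know of no other proof of AJW's result under its original hypotheses.

The remaining tools are classical. Passing an inequality through value iteration is standard in dynamic programming \citep{SLP}. Exponential Lyapunov functions for processes with negative drift are due to \citet{Hajek}, and bounding stationary moments by truncation is a standard argument of Markov chain theory \citep[see][]{MT}. Our telescoping identity is the usual verification argument, in a form close to the performance difference lemma of \citet{KL} and the simulation lemma of \citet{KS}. Our contribution is to combine these tools into a short proof of the full result.

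\section{Preliminaries and Definitions}\label{sec:model}

\subsection{Stochastic Game Model}

Individual states lie in a nonempty set $\X\subseteq\Z^d$, and actions lie in a nonempty subset $\A$ of a Euclidean space. We write $|\cdot|$ for the sup norm and order vectors coordinatewise. Let $\F$ be the set of probability distributions on $\X$. For $f\in\F$ and $u\ge0$, write $f(u)=\sum_xf(x)u(x)$.

There are $m$ players. The \emph{population state} seen by a player is the empirical distribution of the states of her $m-1$ opponents. A player at state $x$ who takes action $a$ and sees population state $g$ receives $\pi(x,a,g)$ and moves to $y$ with probability $\bP(y\mid x,a,g)$. Given the history and the current actions, the players move independently. Payoffs are discounted by $\beta\in(0,1)$.

Fix $p>0$. A distribution is \emph{light-tailed} if it belongs to $\F_p=\{f\in\F:\|f\|<\infty\}$, where
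\[
\|h\|=\sum_x w(x)|h(x)|,\qquad w(x)=(1+|x|)^p .
\]
We give $\F_p$ the topology of this norm.\footnote{AJW use $\|h\|_{1\text{-}p}=\sum_x\|x\|_p^p|h(x)|$, which gives the same set and the same topology. Indeed, for $h=f-g$ with $f,g\in\F$ we have $|h(0)|\le\sum_{x\neq0}|h(x)|$, and hence $d^{-1}\|h\|_{1\text{-}p}\le\|h\|\le(1+2^p)\|h\|_{1\text{-}p}$.} With $\tau_R(g)=\sum_{|x|>R}w(x)g(x)$, the triangle inequality gives
\begin{equation}\label{eq:tail}
\|g-f\|\le\sum_{|x|\le R}w(x)|g(x)-f(x)|+\tau_R(g)+\tau_R(f).
\end{equation}

\subsection{Stationary Equilibrium}

An \emph{oblivious strategy} is a map $\mu:\X\to\A$. Together with $f\in\F$ it defines the transition matrix $P_{\mu,f}(x,y)=\bP(y\mid x,\mu(x),f)$. Let $\tilde V(x\mid\mu,f)$ be the expectation of $\sum_t\beta^t\pi(x_t,\mu(x_t),f)$ for the chain with this matrix, started at $x$. Let $\Opt(f)$ be the set of oblivious strategies that maximize $\tilde V(x\mid\cdot,f)$ at every $x$.

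\begin{definition}
A pair $(\mu,f)$ with $f\in\F$ is a \emph{stationary equilibrium} if $\mu\in\Opt(f)$ and $fP_{\mu,f}=f$.
\end{definition}

\subsection{Approximation}

Fix an SE $(\mu,f)$. Let $J_m(x,g\mid\sigma)$ be the expected discounted payoff of player 1 in the $m$-player game when she starts at $x$ and uses strategy $\sigma$, while her opponents start from given states with empirical distribution $g$ and use $\mu$. A strategy is \emph{cognizant} if it is a function of the player's current state and current population state.

\begin{definition}
Draw the opponents' initial states as an i.i.d.\ sequence with law $f$, and let $f^{(m)}$ be the empirical distribution of the first $m-1$ draws. The SE has the \emph{asymptotic Markov equilibrium} (AME) property if, for every $x$ and every sequence of cognizant strategies $\sigma_m$,
\[
\limsup_{m\to\infty}\big[J_m(x,f^{(m)}\mid\sigma_m)-J_m(x,f^{(m)}\mid\mu)\big]\le0\quad\text{almost surely.}
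\]
\end{definition}

\section{Preview of Results}\label{sec:preview}

Three changes account for the shorter proof.

First, AJW's correspondence sends $f$ to the invariant distributions of the optimal chains. They must therefore find a closed class, prove positive recurrence, and bound stationary moments by induction on the order. We use instead
\[
\Psi(f)=\{fP_{\mu,f}:\mu\in\Opt(f)\}.
\]
Its fixed points are exactly the SE distributions, and its values are nonempty as soon as optimal strategies exist. A single inequality $P_{\mu,f}W\le\lambda W+b$, with $W$ exponential and $\lambda<1$, gives a compact set that $\Psi$ preserves. The same inequality bounds the tail of every SE.

Second, to show that large players are nearly myopic, AJW build a profitable deviation and couple two infinite trajectories. We bound the increments of the value function by an induction along value iteration, which needs only a one-period coupling.

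Third, for the AME property, AJW compare player 1 with two auxiliary players and prove almost sure convergence of the population at every date. We evaluate the equilibrium value function along player 1's actual trajectory. This expresses her payoff as the equilibrium value, minus a nonnegative loss, plus an error. Convergence in probability is enough to remove the error, so a variance bound suffices.

\section{Theory: Existence}\label{sec:exist}

We use the Kakutani--Fan--Glicksberg theorem in the following form \citep[Corollary 17.55]{AB}: \emph{a correspondence from a nonempty compact convex subset of a normed space into itself has a fixed point if its graph is closed and its values are nonempty and convex.} We check these conditions for $\Psi$ in turn. Assumptions 1--4 below are those of AJW.

\subsection{Closed Graph}

\begin{assumption}\label{as:cont}
\leavevmode
\begin{enumerate}
\item $\A$ is compact.
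\item There is $M$ such that $\bP(y\mid x,a,f)=0$ whenever $|y-x|>M$. We take $M$ to be a positive integer.
\item There are constants $K$ and $n\in\Z_+$ with $|\pi(x,a,f)|\le K(1+|x|)^n$ for all $x$, $a$, and $f\in\F$.
\item For all $x,y$, the functions $\pi(x,a,f)$ and $\bP(y\mid x,a,f)$ are continuous in $a$ for each $f\in\F$, and jointly continuous in $(a,f)$ on $\A\times\F_p$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{pr:closed}
Under Assumption~\ref{as:cont}, $\Psi$ has nonempty values, and its graph is closed in $\F_p\times\F_p$.
\end{proposition}

\subsection{Convexity}

The game has a \emph{finite action space} if $\A$ is the simplex of distributions on a finite set $S$ of pure actions, and $\pi$ and $\bP$ are extended linearly from $S$ to $\A$. Two alternative conditions cover pure strategies.

A family of distributions is \emph{stochastically nondecreasing} (nonincreasing, concave) in a parameter if the expectation of every nondecreasing function is nondecreasing (nonincreasing, concave) in that parameter. It is \emph{strictly} stochastically concave if, in addition, the expectation of every strictly increasing function is strictly concave.

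\begin{assumption}\label{as:uic}
$\X\subseteq\Z_+$ and $\A$ is a compact interval. The payoff is strictly decreasing and concave in $a$. The kernel has the form
\[
\bP(y\mid x,a,f)=u_1(x,a,f)\,u_2(y,x,f)+u_3(y,x,f),
\]
where $u_1$ is strictly increasing and strictly concave in $a$.
\end{assumption}

\begin{assumption}\label{as:conc}
$\A$ is convex. The payoff is strictly increasing in $x$ and concave in $a$. The kernel is stochastically nondecreasing in $x$ and stochastically concave in $a$. At least one of the two concavity conditions is strict.
\end{assumption}

\begin{proposition}\label{pr:convex}
Suppose Assumption~\ref{as:cont} holds. If the game has a finite action space, or satisfies Assumption~\ref{as:uic} or~\ref{as:conc}, then $\Psi$ has convex values.
\end{proposition}

\subsection{Compactness}

The next assumption concerns $\X=\Z_+^d$. Its actions range over a set $\A_0$. Ordinarily $\A_0=\A$. For a game with a finite action space we also allow, as AJW do, $\A_0=S$, with $S$ a subset of a Euclidean space.

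\begin{assumption}\label{as:comp}
\leavevmode
\begin{enumerate}
\item For each $\Delta\in\Z_+^d$,
$\limsup_{|x|\to\infty}\sup_{a\in\A_0,\,f\in\F}[\pi(x+\Delta,a,f)-\pi(x,a,f)]\le0$.
\item The kernel factors as $\bP(y\mid x,a,f)=\prod_{\ell=1}^d\bP_\ell(y_\ell\mid x,a,f)$. We write $\bQ_\ell(z\mid x,a,f)=\bP_\ell(x_\ell+z\mid x,a,f)$ for the law of the $\ell$th increment.
\item Each $\bP_\ell$ is stochastically nondecreasing in $x$ and in $a$.
\item Each $\bQ_\ell$ is stochastically nonincreasing in $x$, and $h_\ell(x,a)=\sup_{f\in\F}\sum_z z\,\bQ_\ell(z\mid x,a,f)$ is continuous in $a$.
\item There are a compact set $\A'\subseteq\A_0$, a constant $K'$, and a continuous strictly increasing $\kappa:\R_+\to\R_+$ with $\kappa(0)=0$, such that:
\begin{enumerate}
\item for all $x$, $f$, and $a\in\A_0\setminus\A'$, some $a'\in\A'$ satisfies $a'\le a$ and $\pi(x,a',f)-\pi(x,a,f)\ge\kappa(|a-a'|)$;
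\item $\sup_{a\in\A'}h_\ell(x,a)<0$ whenever $x_\ell\ge K'$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{proposition}\label{pr:compact}
Suppose Assumption~\ref{as:cont} holds, and either $\X$ is finite, or $\X=\Z_+^d$ and Assumption~\ref{as:comp} holds. Then some nonempty compact convex set $\C\subseteq\F_p$ satisfies $\Psi(\C)\subseteq\C$ and contains the distribution of every SE. Moreover, $\sup_{f\in\C}\sum_xe^{\theta|x|}f(x)<\infty$ for some $\theta>0$.
\end{proposition}

\subsection{Summary of Results}

Applying the fixed point theorem to $\Psi$ on $\C$ gives the first part of AJW's result.

\begin{theorem}[Existence]\label{th:exist}
Suppose that:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:cont} holds;
\item[(ii)] the game has a finite action space, or satisfies Assumption~\ref{as:uic} or~\ref{as:conc};
\item[(iii)] $\X$ is finite, or $\X=\Z_+^d$ and Assumption~\ref{as:comp} holds.
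\end{enumerate}
Then an SE exists. There are constants $\theta>0$ and $c<\infty$ such that every SE $(\mu,f)$ satisfies $\sum_xe^{\theta|x|}f(x)\le c$. In particular, every SE has $f\in\F_p$.
\end{theorem}

\section{Theory: Approximation}\label{sec:approx}

The second part needs only Assumption~\ref{as:cont} and a light tail. The supremum below is over all strategies of player 1, including randomized and history-dependent ones.

\begin{theorem}[AME]\label{th:ame}
Suppose Assumption~\ref{as:cont} holds, and let $(\mu,f)$ be an SE with $f\in\F_p$. If the initial population states satisfy $\|g^{(m)}-f\|\to0$, then for every $x$,
\begin{equation}\label{eq:ame}
\lim_{m\to\infty}\ \sup_\sigma J_m(x,g^{(m)}\mid\sigma)=\lim_{m\to\infty}J_m(x,g^{(m)}\mid\mu)=\tilde V(x\mid\mu,f).
\end{equation}
Consequently, $(\mu,f)$ has the AME property.
\end{theorem}

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:exist}, an SE exists, and every SE is light-tailed and has the AME property.
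\end{corollary}

AJW also allow the $m$-player game to have its own payoff function $\pi_m$. The end of Appendix~\ref{ap:ame} covers this case, under their equicontinuity and uniform growth conditions.

\section{Conclusions}\label{sec:concl}

The proof separates the roles of the hypotheses. Monotonicity and decreasing returns in Assumption~\ref{as:comp} serve only to produce the drift inequality of Lemma~\ref{lem:drift}, so any other derivation of that inequality would give the same conclusions. In the approximation theorem, invariance of $f$ keeps the population near $f$, and optimality of $\mu$ makes the loss term vanish. We have not revisited AJW's oligopoly applications or their extensions to heterogeneous types and coupling through actions.

\appendix

\section{Existence and AME: Preliminary Lemmas}

Assumption~\ref{as:cont} is in force in all the appendices. Because increments are bounded, each row and each column of a transition matrix has finitely many nonzero entries, in positions that lie within distance $M$ of the diagonal. Because $\A$ is compact, the maximum over $a$ of a continuous function on $\A\times\F_p$ is continuous on $\F_p$.

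For $f\in\F$, define value iteration by $V_f^0=0$ and
\begin{equation}\label{eq:vi}
V_f^{k+1}(x)=\max_{a\in\A}\Big\{\pi(x,a,f)+\beta\sum_y\bP(y\mid x,a,f)V_f^k(y)\Big\}.
\end{equation}

\begin{lemma}\label{lem:value}
The iterates converge pointwise to a fixed point $V_f$ of \eqref{eq:vi}. We have $|V_f(x)|\le L(1+|x|)^n$ for a constant $L$, and $f\mapsto V_f(x)$ is continuous on $\F_p$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $|V_f^{k+1}(x)-V_f^k(x)|\le\beta\max_{|y-x|\le M}|V_f^k(y)-V_f^{k-1}(y)|$. By induction,
\[
|V_f^{k+1}(x)-V_f^k(x)|\le K\beta^k(1+|x|+kM)^n\le K\beta^k(1+kM)^n(1+|x|)^n .
\]
This is summable in $k$, uniformly in $f$, which gives the limit and its bound. We may pass to the limit in \eqref{eq:vi} because the sum is finite. Each $V_f^k(x)$ is continuous on $\F_p$ by induction, hence so is the uniform limit.
\end{proof}

For $f,g\in\F$, define
\[
H_f(x,a,g)=\pi(x,a,g)+\beta\sum_y\bP(y\mid x,a,g)V_f(y),\qquad
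\Gamma_f(x,a)=V_f(x)-H_f(x,a,f).
\]
By Lemma~\ref{lem:value}, the \emph{loss} $\Gamma_f(x,a)$ is nonnegative, vanishes for some $a$, and is jointly continuous in $(a,f)\in\A\times\F_p$.

\begin{lemma}\label{lem:identity}
Fix $f\in\F$. Let $(x_t,a_t,g_t)$ be a process with $x_0=x$ such that, given the history through time $t$, the state $x_{t+1}$ has law $\bP(\cdot\mid x_t,a_t,g_t)$. Put $e_t=H_f(x_t,a_t,g_t)-H_f(x_t,a_t,f)$. Then
\begin{equation}\label{eq:identity}
\E\sum_{t\ge0}\beta^t\pi(x_t,a_t,g_t)=V_f(x)-\sum_{t\ge0}\beta^t\,\E\,\Gamma_f(x_t,a_t)+\sum_{t\ge0}\beta^t\,\E\,e_t .
\end{equation}
Moreover, $\mu\in\Opt(f)$ if and only if $\Gamma_f(x,\mu(x))=0$ for all $x$, and in that case $\tilde V(\cdot\mid\mu,f)=V_f$.
\end{lemma}

\begin{proof}
Conditioning on the history gives
\[
\E\,\pi(x_t,a_t,g_t)=\E\big[H_f(x_t,a_t,g_t)-\beta V_f(x_{t+1})\big]
=\E\big[V_f(x_t)-\beta V_f(x_{t+1})-\Gamma_f(x_t,a_t)+e_t\big].
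\]
Since $|x_t-x|\le tM$, every term is at most $L_x(1+t)^n$ in absolute value, where $L_x$ does not depend on the process. Multiplying by $\beta^t$ and summing gives \eqref{eq:identity}.

Now take $g_t=f$ and $a_t=\mu(x_t)$, so that $e_t=0$. Then
\[
\tilde V(x\mid\mu,f)\le V_f(x)-\Gamma_f(x,\mu(x)),
\]
and $\tilde V(\cdot\mid\mu,f)=V_f$ if $\mu$ has zero loss at every state. Such a $\mu$ exists, so the optimal strategies are exactly those with zero loss.
\end{proof}

\section{Existence: Proof}

\subsection{Closed Graph: Proof}

\begin{proof}[Proof of Proposition~\ref{pr:closed}]
The values are nonempty by Lemma~\ref{lem:identity}. Suppose that $f_k\to f$ and $f_kP_{\mu_k,f_k}\to g$ in $\F_p$, with $\mu_k\in\Opt(f_k)$. Since $\X$ is countable and $\A$ is compact, we may assume that $\mu_k\to\mu$ pointwise. Then $\Gamma_f(x,\mu(x))=\lim_k\Gamma_{f_k}(x,\mu_k(x))=0$, so $\mu\in\Opt(f)$. For each $y$,
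\[
g(y)=\lim_k\sum_{|x-y|\le M}f_k(x)\,\bP(y\mid x,\mu_k(x),f_k)=(fP_{\mu,f})(y).\qedhere
\]
\end{proof}

\subsection{Convexity: Proof}

\begin{proof}[Proof of Proposition~\ref{pr:convex}]
With a finite action space, $\Gamma_f(x,\cdot)$ is affine. Thus $\Opt(f)$ is convex, and so is its image under the affine map $\mu\mapsto fP_{\mu,f}$. In the other two cases we show that $H_f(x,\cdot,f)$ has a unique maximizer, so that $\Psi(f)$ is a single point.

Under Assumption~\ref{as:uic}, $H_f(x,a,f)=\pi(x,a,f)+c_1u_1(x,a,f)+c_2$, where $c_1,c_2$ do not depend on $a$. This is strictly concave if $c_1>0$ and strictly decreasing if $c_1\le0$.

Under Assumption~\ref{as:conc}, each $V_f^k$ is nondecreasing by induction, hence so is $V_f$. Therefore $H_f(x,a,f)$ is strictly increasing in $x$, and so is its maximum $V_f(x)$. It follows that $H_f(x,\cdot,f)$ is strictly concave.
\end{proof}

\subsection{Compactness: Proof}

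In the next two lemmas, $\X=\Z_+^d$ and Assumption~\ref{as:comp} holds. The maximum in \eqref{eq:vi} may be taken over $\A_0$, because the maximand is affine in $a$ when $\A_0=S$.

\begin{lemma}\label{lem:myopic}
For every $\rho>0$ there is $R$ such that $\dist(a,\A')<\rho$ whenever $f\in\F$, $|x|\ge R$, $a\in\A_0$, and $\Gamma_f(x,a)=0$.
\end{lemma}

\begin{proof}
Write $x\preceq y$ if $y-x\in\{0,\dots,2M\}^d$. For $r\in\R$, put
\[
\gamma(r)=\sup\{\pi(y,a,f)-\pi(x,a,f):x\preceq y,\ |x|\ge r,\ a\in\A_0,\ f\in\F\}.
\]
This function is nonnegative and nonincreasing. It tends to $0$ as $r\to\infty$ by Assumption~\ref{as:comp}.1. It is also bounded, by the growth bound, since only finitely many $x$ have $|x|<r$. Hence
\[
D(r)=\sum_{t\ge0}\beta^t\gamma(r-tM)
\]
is nonincreasing, tends to $0$ by dominated convergence, and satisfies $D(r)=\gamma(r)+\beta D(r-M)$.

Fix $f$, and let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Let $G(x,a)$ be the random vector whose $\ell$th coordinate is the $U_\ell$-quantile of $\bP_\ell(\cdot\mid x,a,f)$. It has law $\bP(\cdot\mid x,a,f)$, and $|G(x,a)-x|\le M$. Stochastic dominance orders quantiles. So by Assumptions~\ref{as:comp}.3 and~\ref{as:comp}.4, $G(x,a)$ is nondecreasing in $x$ and $a$, while $G(x,a)-x$ is nonincreasing in $x$. Therefore
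\begin{equation}\label{eq:couple}
x\preceq y\ \Longrightarrow\ G(x,a)\preceq G(y,a),\qquad\quad
a'\le a\ \Longrightarrow\ G(x,a')\preceq G(x,a).
\end{equation}

We claim that
\begin{equation}\label{eq:incr}
V_f(y)-V_f(x)\le D(|x|)\qquad\text{whenever }x\preceq y .
\end{equation}
This holds for $V_f^0=0$. If it holds for $V_f^k$, then by \eqref{eq:couple} and $|G(x,a)|\ge|x|-M$,
\begin{align*}
V_f^{k+1}(y)-V_f^{k+1}(x)
&\le\max_{a\in\A_0}\Big\{\pi(y,a,f)-\pi(x,a,f)+\beta\,\E\big[V_f^k(G(y,a))-V_f^k(G(x,a))\big]\Big\}\\
&\le\gamma(|x|)+\beta D(|x|-M)=D(|x|).
\end{align*}
Letting $k\to\infty$ proves the claim.

Now let $a\in\A_0\setminus\A'$ have zero loss at $x$, and take $a'\le a$ from Assumption~\ref{as:comp}.5(a). Since $H_f(x,a',f)\le H_f(x,a,f)$, \eqref{eq:couple} and \eqref{eq:incr} give
\begin{align*}
\kappa(\dist(a,\A'))&\le\pi(x,a',f)-\pi(x,a,f)\\
&\le\beta\,\E\big[V_f(G(x,a))-V_f(G(x,a'))\big]\le\beta D(|x|-M).
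\end{align*}
It suffices to choose $R$ with $\beta D(R-M)<\kappa(\rho)$.
\end{proof}

\begin{lemma}\label{lem:drift}
There are $\theta>0$, $\lambda\in(0,1)$, and $b\ge d$ such that $W(x)=\sum_\ell e^{\theta x_\ell}$ satisfies
\begin{equation}\label{eq:drift}
P_{\mu,f}W\le\lambda W+b\qquad\text{for all }f\in\F\text{ and }\mu\in\Opt(f).
\end{equation}
\end{lemma}

\begin{proof}
Fix a positive integer $k\ge K'$, and let $v_\ell$ be $k$ times the $\ell$th unit vector. Each $h_\ell(v_\ell,\cdot)$ is continuous on the compact set $\A_0$ and negative on the compact set $\A'$. So there are $\epsilon\in(0,1]$ and $\rho>0$ such that $h_\ell(v_\ell,a)\le-\epsilon$ for all $\ell$ whenever $\dist(a,\A')<\rho$. Take $R\ge k$ from Lemma~\ref{lem:myopic}, and set
\[
\theta=\epsilon/(2M^2),\qquad\lambda=1-\theta\epsilon/2,\qquad b=d\,e^{\theta(R+M)} .
\]

Let $a\in\A_0$ have zero loss at $x$, and let $Z_\ell$ have law $\bQ_\ell(\cdot\mid x,a,f)$. If $x_\ell<R$, then $e^{\theta(x_\ell+Z_\ell)}\le b/d$. If $x_\ell\ge R$, then $x\ge v_\ell$ and $\dist(a,\A')<\rho$, so Assumption~\ref{as:comp}.4 gives $\E Z_\ell\le h_\ell(v_\ell,a)\le-\epsilon$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
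\[
\E\,e^{\theta Z_\ell}\le1-\theta\epsilon+\theta^2M^2=\lambda .
\]
In both cases $\E\,e^{\theta(x_\ell+Z_\ell)}\le\lambda e^{\theta x_\ell}+b/d$. Summing over $\ell$ gives $\sum_y\bP(y\mid x,a,f)W(y)\le\lambda W(x)+b$.

This proves \eqref{eq:drift} if $\A_0=\A$. If $\A_0=S$, then $\Gamma_f(x,\cdot)$ is affine and nonnegative, so a mixed action with zero loss is a mixture of pure actions with zero loss. The inequality is preserved under mixing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:compact}]
If $\X$ is finite, take $\C=\F$. Otherwise, put $c=b/(1-\lambda)$ and
\[
\C=\{f\in\F:f(W)\le c\}.
\]
This set is convex and contains the point mass at $0$. The moment bound follows from $W(x)\ge e^{\theta|x|}$.

\emph{Compactness.} On $\C$ we have $\tau_R(f)\le c\sup_{|x|>R}w(x)e^{-\theta|x|}$, which tends to $0$ as $R\to\infty$. Every sequence in $\C$ has a pointwise convergent subsequence, and by \eqref{eq:tail} this subsequence is Cauchy in norm. Its limit is a probability distribution, and it lies in $\C$ by Fatou's lemma.

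\emph{Invariance.} If $f\in\C$ and $\mu\in\Opt(f)$, then \eqref{eq:drift} gives $(fP_{\mu,f})(W)\le\lambda c+b=c$.

\emph{Every SE lies in $\C$.} Let $(\mu,f)$ be an SE, with no moment assumed, and write $P=P_{\mu,f}$. Iterating \eqref{eq:drift} gives $P^tW\le\lambda^tW+c$. Since $f=fP^t$, for every $B>0$ we have
\[
f\big(\min\{W,B\}\big)=f\big(P^t\min\{W,B\}\big)\le f\big(\min\{\lambda^tW+c,\,B\}\big).
\]
As $t\to\infty$, the right side tends to $\min\{c,B\}$ by bounded convergence. Letting $B\to\infty$ gives $f(W)\le c$.
\end{proof}

\section{AME: Proof}\label{ap:ame}

Fix an SE $(\mu,f)$ with $f\in\F_p$, a state $x$, and deterministic initial population states $g^{(m)}\to f$ in $\F_p$. In the $m$-player game, let player 1 use an arbitrary strategy $\sigma_m$ while her opponents use $\mu$. Let $x_t$, $a_t$, and $g_t$ be her state, action, and population state, with the index $m$ suppressed. Each $g_t$ has finite support and so lies in $\F_p$.

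\begin{lemma}\label{lem:pop}
For each $t$, $\|g_t-f\|\to0$ in probability as $m\to\infty$.
\end{lemma}

\begin{proof}
The case $t=0$ is the hypothesis. Assume the claim for $t$. An opponent at state $z$ sees the population state
\[
g_t^z=g_t+\frac{\mathbf 1_{x_t}-\mathbf 1_z}{m-1},
\]
where $\mathbf 1_z$ is the point mass at $z$. If no opponent is at $z$, set $g_t^z=g_t$. Since $|x_t-x|\le tM$, we have $\|g_t^z-f\|\to0$ in probability for each fixed $z$.

Fix $y$. Given the history through time $t$, $g_{t+1}(y)$ is an average of $m-1$ independent indicators. Its conditional variance is at most $1/(m-1)$, and its conditional mean is
\[
\sum_{|z-y|\le M}g_t(z)\,\bP(y\mid z,\mu(z),g_t^z).
\]
By continuity, this finite sum converges in probability to $(fP_{\mu,f})(y)=f(y)$. Chebyshev's inequality then gives $g_{t+1}(y)\to f(y)$ in probability.

In one period, each opponent moves by at most $M$, so her weight $w$ grows by a factor of at most $\alpha=(1+M)^p$. Hence
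\[
\tau_{R+M}(g_{t+1})\le\alpha\,\tau_R(g_t)\le\alpha\|g_t-f\|+\alpha\,\tau_R(f).
\]
By \eqref{eq:tail},
\[
\|g_{t+1}-f\|\le\sum_{|y|\le R+M}w(y)|g_{t+1}(y)-f(y)|+\alpha\|g_t-f\|+(\alpha+1)\tau_R(f).
\]
For fixed $R$, the first two terms tend to $0$ in probability. The last is arbitrarily small for large $R$, because $f\in\F_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ame}]
Apply Lemma~\ref{lem:identity} to player 1. Her error term satisfies
\[
|e_t|\le\max_{|y-x|\le tM}\ \max_{a\in\A}\big|H_f(y,a,g_t)-H_f(y,a,f)\big| .
\]
The right side is a continuous function of $g_t\in\F_p$ that vanishes at $f$. So $e_t\to0$ in probability by Lemma~\ref{lem:pop}. Since $|e_t|\le L_x(1+t)^n$ for all $m$, dominated convergence gives $\sum_t\beta^t\E|e_t|\to0$. Thus \eqref{eq:identity} becomes
\[
J_m(x,g^{(m)}\mid\sigma_m)=V_f(x)-\sum_{t\ge0}\beta^t\,\E\,\Gamma_f(x_t,a_t)+o(1).
\]
The sum is nonnegative for every strategy and is zero when $\sigma_m=\mu$. Taking first $\sigma_m=\mu$, and then $\sigma_m$ within $1/m$ of the supremum, proves \eqref{eq:ame}.

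It remains to treat sampled initial states. By the strong law of large numbers, almost surely $f^{(m)}(y)\to f(y)$ for every $y$ and $\tau_R(f^{(m)})\to\tau_R(f)$ for every integer $R$. On this event, \eqref{eq:tail} gives $\limsup_m\|f^{(m)}-f\|\le2\tau_R(f)$ for every $R$, so $f^{(m)}\to f$ in $\F_p$. Applying \eqref{eq:ame} to each such realization gives the AME property. The exceptional null set depends on neither $x$ nor the deviations.
\end{proof}

\paragraph{Sequence of payoff functions.}
Suppose that the $m$-player game has payoff $\pi_m$, and that $\pi_m\to\pi$ pointwise. Suppose also that the $\pi_m$ obey a common polynomial growth bound and, for each state, are equicontinuous on $\A\times\F_p$. Then Theorem~\ref{th:ame} still holds. The only change in \eqref{eq:identity} is that $e_t$ gains the term $(\pi_m-\pi)(x_t,a_t,g_t)$. Equicontinuity and compactness of $\A$ imply that $\max_a|(\pi_m-\pi)(y,a,g)|\to0$ as $m\to\infty$ and $g\to f$, for each $y$. The new term therefore tends to $0$ in probability by Lemma~\ref{lem:pop}. It is bounded by a polynomial in $t$, so the rest of the proof is unchanged.

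\end{document}
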